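# A Short Convergence Proof for the Conic Trust Region Method with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorems of Sun, Yuan and Yuan for their conic trust region method. The setting is theirs: the objective is continuously differentiable, the reduced Hessian approximations are bounded, and the denominator of the model is positive on the trust region. The proof uses one test point and two monotone sequences. The horizon vectors come from the interpolation formula of the method and are not assumed to be bounded.

**Key words.** trust region method, conic model, horizon vector, global convergence.

**AMS subject classification.** 65K05, 90C30

## 1. Introduction

A trust region method computes each step by minimizing a local model over a ball. The model is usually quadratic. Conic models, introduced by Davidon [3] and studied by Sorensen [11], contain an additional horizon vector, which lets them interpolate more data. Di and Sun [4] combined the two ideas. Sun, Yuan and Yuan [12] extended the combination to the problem

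$$\min\ f(x)\qquad \text{s.t.}\quad A^Tx=b, \tag{1.1}$$

with $f:R^n\to R$ continuously differentiable and $A\in R^{n\times m}$ of rank $m$.

Their main result assumes bounded Hessian approximations and models with positive denominators. It says that either the function values tend to $-\infty$ or the reduced gradients become arbitrarily small [12, Theorem 3.2]. If the threshold for accepting a step is positive, then every accumulation point is a Kuhn–Tucker point [12, Theorem 3.3].

Their argument follows the classical plan for quadratic models (see Powell [9] and Moré [7]). If the gradients stay away from zero, then the radii are summable, although sufficiently small radii are not reduced. Another standard route bounds the radii from below [2, 8], and Rieussec and Bastin [10] give a recent general account of it. That route uses Lipschitz gradients and quadratic models, so it does not yield the present theorem. For a related conic method, Zhu, Ni and Dang [13] assume, among other things, two continuous derivatives and bounded horizon vectors.

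We keep the classical plan and simplify each of the three parts of the proof in [12].

1. The model decrease comes from evaluating the model at one point. No collinear change of variables, line minimization or case distinction is needed.
2. Summability of the radii comes from one telescoping inequality. It replaces the separate summations over successful and unsuccessful iterations.
3. The second theorem follows from the statement of the first, because a truncated distance plus a multiple of $f$ is monotone. This removes the index sets, the tail estimate, the trapping induction and the repetition of the first proof.

We also supply one missing step. The proof in [12] takes for granted that the actual and predicted reductions differ by $O(\Delta_k^2)$. This needs more smoothness than is assumed, and it needs control of the horizon vectors. With arbitrary horizon vectors the conclusion can fail (Remark 3.5). Lemma 3.2 obtains the required control from the update formula. A reader who assumes bounded horizon vectors can skip that lemma, since it is then trivial.

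Several ingredients are borrowed. Potentials that combine the objective with a power of the radius are familiar from stochastic trust region methods [1]; see also [10]. Fletcher's proof [5, Section 5.1] examines a subsequence of iterations at which the radius is reduced. Bounding the step length by the decrease in $f$ is the standard way to pass from a lower limit to a limit [2, Theorem 6.4.6]. No result from these works is used below.

Section 2 describes the algorithm, and Section 3 contains the proof.

## 2. Description of the Algorithm

Let the columns of $Z$ be an orthonormal basis of the null space of $A^T$, and put $g(x)=Z^T\nabla f(x)$. A feasible point $x$ is a Kuhn–Tucker point of (1.1) exactly when $g(x)=0$. A step $Zu$ preserves feasibility and has Euclidean length $\|u\|$. We work only with reduced quantities, so we omit the hats used in [12].

Write $f_k=f(x_k)$ and $g_k=g(x_k)$. The trial step is $Zu_k$, where $u_k$ solves

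$$\min\quad \psi_k(u)=\frac{g_k^Tu}{1-h_k^Tu}+\frac12\,\frac{u^TB_ku}{(1-h_k^Tu)^2} \tag{2.1}$$

$$\text{s.t.}\quad \|u\|\le\Delta_k. \tag{2.2}$$

As in [12], the horizon vector $h_k$ must make $1-h_k^Tu$ positive on the region (2.2), that is,

$$\|h_k\|\Delta_k<1. \tag{2.3}$$

In [12], positivity is imposed just after formula (2.4). It is used in the form (2.3) in formula (2.18), which divides by $(1-\|h_k\|^2\Delta_k^2)^{1/2}$.

Define

$$Pred_k=-\psi_k(u_k),\qquad Ared_k=f_k-f(x_k+Zu_k),$$

$$\ell_k=-g_k^Tu_k,\qquad \ell_k^+=-g(x_k+Zu_k)^Tu_k .$$

The interpolation formula of [12] proposes $\alpha_kg_k$ as the next horizon vector, where

$$\varrho_k=(Ared_k^2-\ell_k\ell_k^+)^{1/2},\qquad \gamma_k=\frac{\ell_k}{Ared_k+\varrho_k},\qquad \alpha_k=\frac{1-\gamma_k}{\gamma_k\,g_k^Tu_k}.$$

Eliminating $\gamma_k$ gives

$$\alpha_k=\frac{\ell_k-Ared_k-\varrho_k}{\ell_k^2}. \tag{2.4}$$

**Algorithm 2.1**

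*Step 0.* Choose a feasible $x_0$, a symmetric $B_0$, and $\Delta_0>0$ and $h_0$ satisfying (2.3). Choose $\epsilon\ge0$, $0\le\mu<\eta<1$ and $0<\xi_0<\xi_1<1<\xi_2$. Put $k=0$.

*Step 1.* Stop if $\|g_k\|\le\epsilon$.

*Step 2.* Find a solution $u_k$ of (2.1)–(2.2).

*Step 3.* Put $\rho_k=Ared_k/Pred_k$.

*Step 4.* If $\rho_k>\mu$, accept the step and put $x_{k+1}=x_k+Zu_k$. Otherwise put $x_{k+1}=x_k$. Choose

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\ \xi_2\Delta_k]&\text{if }\rho_k\ge\eta,\\ [\xi_0\|u_k\|,\ \xi_1\Delta_k]&\text{if }\rho_k<\eta.\end{cases} \tag{2.5}$$

*Step 5.* Choose a symmetric $B_{k+1}$. Either *refresh* the horizon vector by $h_{k+1}=\theta_k\alpha_kg_k$, provided $\alpha_k$ is defined, or put $h_{k+1}=\theta_kh_k$. Here $\theta_k\in[0,1]$ is any factor for which (2.3) holds at $k+1$.

*Step 6.* Increase $k$ by one and return to Step 1.

The method of [12] always refreshes, takes $\theta_k=1$, and computes $B_{k+1}$ by the BFGS or DFP formula. Its formulas have $x_{k+1}$ in place of the trial point. This makes no difference after an accepted step, and it leaves them undefined after a rejected one, where the radicand becomes $-\ell_k^2$.

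Thus every well-defined run of that method is a run of Algorithm 2.1. The freedom in Step 5 also covers the natural ways of continuing when the formula is undefined or violates (2.3): interpolating at the rejected point, or keeping, shortening or zeroing the horizon vector.

## 3. Global Convergence

Throughout this section $f$ is continuously differentiable, $\|B_k\|\le M$ for some $M>0$ and all $k$, and we consider a run that does not stop. In particular, $g_k\ne0$ for every $k$.

**Lemma 3.1** *For each $\delta>0$ there is $\tau>0$ such that*

$$Pred_k\ge\tau\min\{1,\Delta_k\}\qquad\text{whenever }\|g_k\|\ge\delta. \tag{3.1}$$

*The radii are positive and $\{f_k\}$ is nonincreasing. If $\{f_k\}$ is bounded below and $\sigma>0$, then, with $C=1/(\sigma\tau)$,*

$$\Delta_k\le C(f_k-f_{k+1}) \tag{3.2}$$

*for all large $k$ at which the step is accepted, $\|g_k\|\ge\delta$ and $\rho_k\ge\sigma$.*

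**Proof.** Take $t=\frac12\min\{1,\delta/M\}\min\{1,\Delta_k\}$ and $u=-tg_k/\|g_k\|$. Then $\|u\|\le\Delta_k/2$, so $d=1-h_k^Tu$ lies in $[\frac12,\frac32]$ by (2.3). Since $Mt\le\delta/2$,

$$Pred_k\ge-\psi_k(u)\ge\frac td\Big(\delta-\frac{Mt}{2d}\Big)\ge\frac{\delta t}{3}.$$

This proves (3.1). As $g_k\ne0$, it also shows inductively that $Pred_k>0$, $u_k\ne0$, $\Delta_{k+1}>0$ and $f_{k+1}\le f_k$.

At the iterations named in (3.2) we have $f_k-f_{k+1}\ge\sigma\tau\min\{1,\Delta_k\}$. The left side tends to zero, so the minimum is eventually $\Delta_k$. □

The proof of the first theorem will rule out the situation

$$x_k\to\bar x,\qquad g(\bar x)\ne0,\qquad \Delta_k\to0. \tag{3.3}$$

In this situation, the mean value theorem and the continuity of $g$ at $\bar x$ give

$$\ell_k=O(\Delta_k),\qquad Ared_k=\ell_k+o(\Delta_k),\qquad \ell_k^+=\ell_k+o(\Delta_k). \tag{3.4}$$

Also, (3.1) with $\delta=\|g(\bar x)\|/2$, the definition (2.1) and the bound on $B_k$ give, for large $k$,

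$$\tau\Delta_k\le Pred_k=\ell_k+o(\Delta_k)\quad\text{along any subsequence on which }h_k^Tu_k\to0. \tag{3.5}$$

The next lemma will provide such a subsequence. Put $D_k=\min\{\Delta_0,\dots,\Delta_k\}$.

**Lemma 3.2** *If (3.3) holds, then $\|h_k\|D_k\to0$.*

**Proof.** If there are only finitely many refreshes, then $\{h_k\}$ is bounded and the claim is clear. Otherwise, for large $k$, let $j=j(k)<k$ be the latest iteration with a refresh. Then $j\to\infty$, and $h_k$ is $\alpha_jg_j$ times a number in $[0,1]$. Since $h_k$ is parallel to $g_j$, (2.3) gives

$$|h_k^Tu_k|\le\frac{|g_j^Tu_k|}{\|g_j\|\Delta_k}\le\frac{|\ell_k|/\Delta_k+\|g_j-g_k\|}{\|g_j\|}.$$

If $\ell_k/\Delta_k$ tended to zero along a subsequence, then so would $h_k^Tu_k$, and (3.5) would read $\tau\Delta_k\le o(\Delta_k)$. Hence $\liminf|\ell_k|/\Delta_k>0$.

By (3.4), $\varrho_j=o(\Delta_j)$, so the numerator of $\alpha_j$ in (2.4) is $o(\Delta_j)$. Therefore $\alpha_j\Delta_j\to0$, and $\|h_k\|D_k\le|\alpha_j|\,\|g_j\|\,\Delta_j\to0$. □

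We can now prove Theorems 3.2 and 3.3 of [12].

**Theorem 3.3** *Let $f$ be continuously differentiable, and consider a run of Algorithm 2.1, which includes condition (2.3), with $\{B_k\}$ bounded. If the run does not stop, then*

$$\lim_{k\to\infty}f_k=-\infty\qquad\text{or}\qquad\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, the run is finite if $\epsilon>0$ and $\{f_k\}$ is bounded below.*

**Proof.** Suppose instead that $\{f_k\}$ is bounded below and $\|g_k\|\ge\delta>0$ for all $k$. Steps with $\rho_k\ge\eta$ are accepted. So (2.5), together with (3.2) for $\sigma=\eta$, gives

$$\Delta_{k+1}\le\xi_1\Delta_k+\xi_2C(f_k-f_{k+1})$$

for all large $k$. In other words, the sequence $\Delta_k+\xi_2Cf_k$, which is bounded below, falls by at least $(1-\xi_1)\Delta_k$ at iteration $k$. Hence $\sum\Delta_k<\infty$. Since $\|x_{k+1}-x_k\|\le\Delta_k$, we are in situation (3.3).

The radii are positive and tend to zero, so $\Delta_{k+1}<D_k$ for infinitely many $k$. For these $k$, (2.5) forces $\rho_k<\eta$ and $\xi_0\|u_k\|<D_k$. Along these $k$, Lemma 3.2 gives $h_k^Tu_k\to0$, and then (3.4) and (3.5) give $\rho_k\to1$. This contradicts $\rho_k<\eta<1$. □

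**Theorem 3.4** *Under the assumptions of Theorem 3.3, let $\mu>0$. Then each accumulation point $x^*$ of a run that does not stop is a Kuhn–Tucker point of (1.1).*

**Proof.** The point $x^*$ is feasible, and $f_k$ decreases to $f(x^*)$. Suppose that $g(x^*)\ne0$. Choose $r,\delta>0$ such that $\|g(x)\|\ge\delta$ whenever $\|x-x^*\|\le r$, and put $d_k=\min\{r,\|x_k-x^*\|\}$. Take $C$ from Lemma 3.1 with $\sigma=\mu$. For all large $k$,

$$d_{k+1}+Cf_{k+1}\le d_k+Cf_k .$$

Indeed, if $d_k=r$ or the step is rejected, then $d_{k+1}\le d_k$. Otherwise $d_{k+1}-d_k\le\Delta_k$ and (3.2) applies.

Thus $d_k+Cf_k$ converges, and so does $d_k$. Its limit is zero because $x^*$ is an accumulation point. Hence $g_k\to g(x^*)\ne0$, contrary to Theorem 3.3. □

The proof is complete. We close with two examples, written in a reduced variable $z$, which show that neither condition on the horizon vectors can simply be dropped from Theorem 3.3. Both use $B_k=0$ rather than BFGS or DFP matrices. They therefore apply to any argument that uses only the boundedness of $\{B_k\}$, as ours and that of [12] do.

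**Remark 3.5** *The update rule is needed.* Take the objective $e^{-z}$ on $R$ and $h_k=(1-\eta/2)/\Delta_k$, so that (2.3) holds. Then $u_k=\Delta_k$ and $Pred_k=2\ell_k/\eta$, while $Ared_k\le\ell_k$ by convexity. Hence $\rho_k\le\eta/2$ for every $k$. The radii decrease geometrically, and the iterates converge to a nonstationary point.

**Remark 3.6** *Positivity of the denominator at the computed step alone is not enough.* Drop (2.3), and minimize $\psi_k$ over the part of the ball where $h_k^Tu<1$. In $R^2$, start from $z_0=h_0=0$ and keep $\Delta_k=1$. Choose a unit vector $u_k\perp h_k$ with $z_k^Tu_k\ge0$, and put

$$z_{k+1}=z_k+u_k,\qquad g_k=2^{-k}(h_k-u_k),\qquad h_{k+1}=2(u_k-h_k).$$

Then $\|h_{k+1}\|\ge2^{k+1}$, so $\|g_k\|\ge1$. The identity

$$2^k\psi_k(u)=-1+\frac{1-u_k^Tu}{1-h_k^Tu}$$

shows that $u_k$ is the minimizer and that $Pred_k=\ell_k=2^{-k}$. Also $|\ell_k^+|\le\frac32\ell_k$.

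Prescribe $f_0=0$ and $f_k-f_{k+1}=(9\ell_k+\ell_k^+)/6$. Then $\rho_k>1$ and $\{f_k\}$ is bounded below. Moreover $\varrho_k=(9\ell_k-\ell_k^+)/6$, so $h_{k+1}=\alpha_kg_k$ by (2.4). Since $\|z_{k+1}\|^2\ge\|z_k\|^2+1$, bump functions with small disjoint supports give a smooth objective, bounded below, with these values and gradients. The conclusion of Theorem 3.3 fails for this run.
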